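\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tA}{\tilde A}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rowsp}{rowsp}
\DeclareMathOperator{\colsp}{colsp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SCW}{SCW}

\title{Learning-Based Low-Rank Approximations\\ with Non-Linear Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-based algorithms for low-rank approximation compress an $n\times d$ matrix $A$ to $SA$, where the $m\times n$ matrix $S$ is trained on past inputs. Indyk, Vakilian and Yuan, who introduced this approach, asked whether it extends to \emph{non-linear} sketches. Bartlett, Indyk and Wagner asked for efficient training with a guarantee. We show that non-linear sketches can be trained efficiently, and provably compete with all linear ones.

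Fix $m$, and consider any distribution on which some unknown $m$-row sketch always captures the best rank-$k$ approximation up to error $\eps$. By solving one semidefinite program, in polynomial time, we obtain a one-pass algorithm in the style of Frequent Directions whose space and error match those of the unknown sketch up to logarithmic factors. With two rounds of access to $A$, we obtain error $(1+\eta)\eps$ from $O_\eta(m)$ rows. Neither size depends on $\eps$.

Finally, we study the limits of this result. The two-round guarantee is NP-hard to achieve with a linear sketch, already for $m=2$. Our training time is $n^{O(m)}$, and under the Learning Parity with Noise assumption no learner of one-pass algorithms can reduce it to $n^{m^{1/2-\Omega(1)}}$.
\end{abstract}

\section{Introduction}

An algorithm that runs repeatedly on related inputs can be tuned to them. In the ``learning-based'' approach, a random component of a classical algorithm is replaced by one fitted to earlier inputs. This often gives large gains in practice. However, the fitting problem is usually non-convex, so even when an excellent choice of the component exists, nothing guarantees that training will find it.

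A prominent example is \emph{low-rank approximation}. Given $A\in\R^{n\times d}$, we want a rank-$k$ matrix $A'$ with small \emph{excess loss}
\[
\exc(A',A)=\|A-A'\|_F^2-\|A-[A]_k\|_F^2 ,
\]
where $[A]_k$ is the best rank-$k$ approximation of $A$. The algorithm of Sarl\'os and Clarkson--Woodruff \cite{Sar,CW} computes a sketch $SA$ and returns the best rank-$k$ approximation of $A$ with rows in the row space of $SA$. We denote this output by $\SCW(S,A)$. For a random $S$, relative error $\eps$ costs $\Theta(k/\eps)$ rows. Non-linear sketches such as Frequent Directions \cite{Lib,GLPW} pay the same factor $1/\eps$, which no one-pass algorithm can avoid in the worst case \cite{Woo}.

Indyk, Vakilian and Yuan \cite{IVY} trained $S$ by gradient descent, and saw the error drop by up to an order of magnitude. Their optimization guarantee covers one-row sketches only, and is attained by a random vector. Later work showed that few samples suffice for generalization, but left efficient training open \cite[Section 2.3]{BIW}. A second question, raised in \cite[Section 1.1]{IVY}, is whether non-linear sketches can be trained in this way. This paper addresses the two questions together.

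\paragraph{Our Results.} Our main finding is that, for every fixed $m$, an efficiently trained non-linear sketch competes with \emph{all} linear sketches with $m$ rows.

We first define the benchmark. Inputs are scaled so that $1\le\|A\|_2\le2$. For $S\in\R^{m\times n}$ with orthonormal rows and $0\le\tau\le1/2$, let
\begin{equation}\label{eq:err}
\err_\tau(S,A)=\min_X\ \|[A]_k-XSA\|_F^2+\tau^2\|X\|_F^2 .
\end{equation}
For $\tau=0$ this is the usual upper bound on the excess loss of SCW, and it is tight up to the spectral gap of $A$ (Lemma~\ref{lem:compare}). The second term is the cost of noise of size $\tau$ in the entries of $SA$. Thus $\log(1/\tau)$ is the number of bits of precision that the sketch needs.

Let $\tau>0$, and let $\eps(A)$ be a tolerance that the learner can compute, for example $\eps_0\|A-[A]_k\|_F^2$. A distribution $\D$ is \emph{$(m,\tau,\eps)$-sketchable} if some $S^*$ with $m$ orthonormal rows has $\err_\tau(S^*,A)\le\eps(A)$ for all $A$ in its support. The matrix $S^*$ is unknown and may be dense.

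\begin{theorem}[Main Theorem]\label{thm:main}
Let $\D$ be $(m,\tau,\eps)$-sketchable and let $\eta,\delta\in(0,1/2)$. There is a training algorithm that uses $O(n^{2m}\log(2d)\,\delta^{-1}\log(1/\delta))$ samples and $n^{O(m)}\mathrm{poly}(d,1/\delta,\log\frac1{\eta\tau})$ time, and produces the following two algorithms. Each guarantee holds with probability at least $1-\delta$ over the training set, a new input $A\sim\D$, and the internal randomness.
\begin{enumerate}
\item[(a)] \textbf{One pass.} The algorithm reads the columns of $A$ once, stores $O(m(n+d)\log(d/\delta))$ numbers, and returns a factored rank-$k$ matrix $A'$ with
\[
\exc(A',A)\le O(m\log(1/\tau))\cdot\eps(A).
\]
\item[(b)] \textbf{Two rounds.} Let $q=O(m\eta^{-4}\log(1/\delta))$. The algorithm computes $AG$ for a Gaussian $G\in\R^{d\times q}$. From $AG$ alone it constructs $\hat S\in\R^{q\times n}$ with
\[
\exc(\SCW(\hat S,A),A)\le(1+\eta)\,\eps(A).
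\]
\end{enumerate}
Both algorithms run in time $n^{O(m)}\mathrm{poly}(d,1/\eta,\log(1/\delta))$.
\end{theorem}

We count arithmetic operations and stored real numbers, with the SVD and Gaussian sampling as primitives. The trained parameters, at most $n^{2m}$ numbers, are read-only and are not charged to the sketch. For comparison, running SCW with $S^*$ itself on a stream of columns stores $m(n+d)$ numbers, namely $S^*A$ and $A(S^*A)^\top$.

The idea is to learn the function $Y\mapsto\det(S^*YY^\top S^{*\top})$ instead of $S^*$. Accuracy of the sketch is a \emph{linear} condition on this function, so a semidefinite program can find a polynomial $F$ that satisfies the same conditions. In general $F$ does not come from any sketch. Nevertheless, its \emph{gradient} at a few random combinations of the columns of $A$ is a good sketch for that particular $A$. In a stream, the gradient computed from a prefix also works for later columns, until $F$ has grown by a constant factor. Hence it rarely has to be replaced.

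We complement the theorem with three results.
\begin{itemize}
\item Adding random rows gives both algorithms the worst-case guarantee of a random sketch (Section~\ref{sec:worst}).
\item Non-linearity cannot be dropped from part (b). For $m=2$ and $\eps=1/n$, it is NP-hard to learn a linear sketch with $O(1)$ rows and excess loss $1/10$ (Theorem~\ref{thm:np}).
\item Under the Learning Parity with Noise (LPN) assumption, the two main restrictions in part (a) are necessary for \emph{every} learner of one-pass algorithms. The exponent of $n$ must grow polynomially with $m$, and it is not enough for $S^*$ to be accurate on a $1-o(1)$ fraction of the inputs (Theorem~\ref{thm:lpn}).
\end{itemize}

\subsection{Related work}

The sample complexity of learned linear sketches was studied in \cite{BIW,SO}. Training procedures with guarantees were given for the training matrices themselves \cite{IWW} and for special input distributions \cite{LLLVW}. The closest work on non-linear sketches is the learning-augmented Frequent Directions of Aamand et al.~\cite{ACGSW}. It receives predicted directions from an oracle, and is analyzed for power-law spectra. Without learning, a second pass can move the dependence on $\eps$ into an additive $\mathrm{poly}(k/\eps)$ term \cite{BWZ}. Learning $S^*$ also resembles learning a representation shared by many regression tasks, see e.g.~\cite{TJJ}. In our setting, however, the algorithm never sees the target $[A]_k$ of a new input, and must discard data before that target is determined.

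Our proofs use several known ideas. Writing an approximation error as a ratio of volumes goes back to volume sampling \cite{DRVW}. Leave-one-out arguments under a volume-weighted measure appear in \cite{DW}. The matrix $\Gamma$ of Section~\ref{sec:train} is a fermionic one-particle density matrix, and $0\preceq\Gamma\preceq I$ is the Pauli bound \cite{Col}. Updating only when a determinant doubles is familiar from linear bandits \cite{APS}. The insert-and-discard buffer is modeled on Frequent Directions.

\section{Preliminaries}

\paragraph{Notation.} The singular values of $A$ are $\lambda_1\ge\lambda_2\ge\cdots$, with right singular vectors $v_1,v_2,\dots$. Ties in the definition of $[A]_k$ are broken by a fixed rule. We write $Y_J$ for the columns of $Y$ indexed by $J$, and $Y^I$ for the rows indexed by $I$. A Gaussian matrix has independent standard normal entries. We set $(\ell)_p=\ell(\ell-1)\cdots(\ell-p+1)$.

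\paragraph{How sketching works.} If $Q$ has orthonormal columns, then $[AQ]_kQ^\top$ is a best rank-$k$ approximation of $A$ with rows in $\colsp(Q)$ \cite[Lemma 4.3]{CW}. SCW returns this matrix for a basis $Q$ of $\rowsp(SA)$. One competitor is $[A]_kQQ^\top$, and the column spaces of $[A]_k$ and $A-[A]_k$ are orthogonal. Therefore
\begin{equation}\label{eq:capture}
\exc([AQ]_kQ^\top,A)\le\|[A]_k(I-QQ^\top)\|_F^2 .
\end{equation}

\begin{lemma}\label{lem:compare}
Let $\lambda_k>0$ and $g=1-\lambda_{k+1}^2/\lambda_k^2$. Let $\sigma$ be the smallest non-zero singular value of $SA$. Then
\[
g\cdot\err_0(S,A)\le\exc(\SCW(S,A),A)\le\err_0(S,A),\qquad
\err_\tau(S,A)\le\err_0(S,A)+4k\tau^2/\sigma^2 .
\]
\end{lemma}
\begin{proof}
The second inequality is \eqref{eq:capture}. For the third, take $X=[A]_k(SA)^\dagger$. For the first, write $\SCW(S,A)=A\Pi$, where $\Pi$ projects onto a subspace of $\rowsp(SA)$ of dimension at most $k$. The numbers $p_i=\|\Pi v_i\|^2$ sum to at most $k$, so the excess loss is
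\[
\sum_{i\le k}\lambda_i^2(1-p_i)-\sum_{i>k}\lambda_i^2p_i
\ge\sum_{i\le k}(\lambda_i^2-\lambda_{k+1}^2)(1-p_i)
\ge g\,\|[A]_k(I-\Pi)\|_F^2\ge g\cdot\err_0(S,A).\qedhere
\]
\end{proof}

For example, suppose that SCW with $S^*$ has excess loss at most $\eps_0\|A-[A]_k\|_F^2$ on the support of $\D$. Suppose also that the gap is at least $g$, and that $\sigma$ and $\|A-[A]_k\|_F$ are at least $\kappa$, where $\eps_0,\kappa\le1$. Then $\D$ is sketchable with $\eps(A)=(2\eps_0/g)\|A-[A]_k\|_F^2$ and $\tau=\kappa^2\sqrt{\eps_0/(4k)}$. The lower bound on $\sigma$ corresponds to the robustness condition of \cite{IVY}. It enters Theorem~\ref{thm:main} only through a logarithm.

\paragraph{Volumes.} Let $\Omega$ be an alternating $p$-linear map with values in a Euclidean space. For a matrix $Y$ with any number of columns, define
\[
\vol_\Omega(Y)=\sum_{|J|=p}\|\Omega(Y_J)\|^2 .
\]

\begin{fact}\label{fact:vol}
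$\vol_\Omega(Y)$ depends only on $YY^\top$. If $G$ is Gaussian with $\ell$ columns, then $\E\vol_\Omega(YG)=(\ell)_p\vol_\Omega(Y)$.
\end{fact}
\begin{proof}
$\Omega(Y_J)$ is a linear function of the minors $\det Y^I_J$. By the Cauchy--Binet formula,
\[
\sum_J\det Y_J^I\det Y_J^{I'}=\det\big(Y^I(Y^{I'})^\top\big),
\]
which gives the first claim. If $G$ has $p$ columns, then $\Omega(YG)=\sum_J\det(G^J)\,\Omega(Y_J)$. The minors $\det G^J$ are orthogonal random variables with second moment $p!$. Summing over the $\binom\ell p$ sets of columns gives the second claim.
\end{proof}

\section{Training Algorithm}\label{sec:train}

In this section we define the model, and show that it can be fitted by a semidefinite program.

The trainable parameter is a positive semidefinite matrix $Z$ indexed by the $m$-subsets of $[n]$. For an $n\times m$ matrix $Y$, let $\Omega(Y)=Z^{1/2}(\det Y^I)_I$. For a matrix $Y$ with $n$ rows and any number of columns, let
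\[
F(Y)=\vol_\Omega(Y)=\sum_{I,I'}Z_{I,I'}\det\big(Y^I(Y^{I'})^\top\big).
\]
Let $K(Y)\succeq0$ be the matrix of the quadratic form $a\mapsto\sum_{|L|=m-1}\|\Omega(a,Y_L)\|^2$. It depends only on $YY^\top$. Since $\Omega$ is alternating,
\begin{equation}\label{eq:add}
F([Y,a])=F(Y)+a^\top K(Y)a,\qquad K([Y,a])\,a=K(Y)\,a .
\end{equation}
It follows that $\nabla F(Y)=2K(Y)Y$. When $F(Y)>0$, we define the \emph{sketch at $Y$} and an auxiliary matrix by
\[
S(Y)=\frac{Y^\top K(Y)}{F(Y)}=\frac{\nabla F(Y)^\top}{2F(Y)},\qquad \Gamma(Y)=S(Y)\,Y .
\]

To measure accuracy, attach a target vector $t_i$ to each column $y_i$. The map
\[
\Xi\big((y_0,t_0),\dots,(y_m,t_m)\big)=\sum_{i=0}^m(-1)^i\,t_i\,\Omega(y_0,\dots,y_{i-1},y_{i+1},\dots,y_m)^\top
\]
is alternating and $(m+1)$-linear. We give its values the Frobenius norm. The \emph{defect} $D(Y,T)$ is $\vol_\Xi$ of the matrix obtained by stacking $Y$ on the matrix $T$ of targets. Both $F$ and $D$ are linear in $Z$. We write $F_Z$ and $D_Z$ when $Z$ varies.

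\begin{lemma}\label{lem:id}
Suppose $F(Y)>0$. For a new column $a$ with target $b$, let $\rho=b-T\,S(Y)\,a$, $Y'=[Y,a]$ and $T'=[T,b]$. Then:
\begin{enumerate}
\item[(i)] $D(Y,T)=F(Y)\tr\big(T(I-\Gamma(Y))T^\top\big)$, and $0\preceq\Gamma(Y)\preceq I$.
\item[(ii)] The last column of $T'(I-\Gamma(Y'))$ is $\rho\,F(Y)/F(Y')$.
\item[(iii)] $F(Y)\,\|\rho\|^2\le\sum_{|J|=m}\big\|\Xi\big((a,b),(Y,T)_J\big)\big\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y$ have $\ell$ columns.

(i) Both sides of the identity are sums over the rows of $T$. Neither changes if $Y$ and $T$ are multiplied on the right by the same orthogonal matrix. By scaling, it therefore suffices to take $T=e_\ell^\top$. In that case, by \eqref{eq:add},
\[
D(Y,T)=F(Y_{[\ell-1]})=F(Y)-y_\ell^\top K(Y)y_\ell=F(Y)(1-\Gamma(Y)_{\ell\ell}).
\]
We have $\Gamma\succeq0$ because $K\succeq0$, and $\Gamma\preceq I$ because $D(Y,T)\ge0$ for every $T$.

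(ii) By \eqref{eq:add}, $F(Y')$ times this column is
\[
b\,\big(F(Y')-a^\top K(Y)a\big)-TY^\top K(Y)a=F(Y)\,\rho .
\]

(iii) Let $Y_{J,i\to a}$ be $Y_J$ with $y_i$ replaced by $a$. Then
\[
\Xi\big((a,b),(Y,T)_J\big)=b\,\Omega(Y_J)^\top-\sum_{i\in J}t_i\,\Omega(Y_{J,i\to a})^\top .
\]
Multiply on the right by $\Omega(Y_J)$ and sum over $J$. The result is $F(Y)b-\sum_it_i\,y_i^\top K(Y)a=F(Y)\rho$. The claim follows by Cauchy--Schwarz.
\end{proof}

For an input $A$ with columns $a_1,\dots,a_d$ and for $0\le j\le d$, let
\[
\tA_j=[\tau I_n,a_1,\dots,a_j],\qquad T_j=\big[0_{n\times n},\,([A]_k)_{[j]}\big].
\]
We say that $Z$ is \emph{valid for $A$} if
\begin{equation}\label{eq:valid}
D_Z(\tA_j,T_j)\le(1+\eta)\,\eps(A)\,F_Z(\tA_j)\qquad\text{for all } j=0,\dots,d .
\end{equation}

\begin{algorithm}[h]
\caption{Training}\label{alg:train}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $N$ matrices sampled from $\D$
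\STATE \textbf{Return:} any $Z\succeq0$ with $1\le\tr Z\le2$ that is valid for all $N$ matrices
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:train}
Let $\D$ be $(m,\tau,\eps)$-sketchable, and let $N$ be the sample size in Theorem~\ref{thm:main}. Then Algorithm~\ref{alg:train} finds a solution in the time stated there. With probability at least $1-2\delta/3$ over the training set and a new $A\sim\D$, this solution is valid for $A$.
\end{theorem}
\begin{proof}
The matrix $\big(\det(Y^I(Y^{I'})^\top)\big)_{I,I'}$ is the $m$-th compound of $YY^\top$. Its eigenvalues are products of $m$ eigenvalues of $YY^\top$. Hence, for all $Z\succeq0$,
\begin{equation}\label{eq:range}
\tau^{2m}\tr Z\le F_Z(\tA_j)\le5^m\tr Z .
\end{equation}

\emph{Feasibility.} Let $p=(\det S^*_I)_I$ and $Z^*=pp^\top$. By Cauchy--Binet, $\tr Z^*=1$ and $F_{Z^*}(Y)$ is the Gram determinant of the rows of $S^*Y$. For a single target row $t$, expanding minors along that row shows that $D_{Z^*}(Y,t)$ is the Gram determinant of $t$ together with the rows of $S^*Y$. The ratio of these two determinants is $\dist(t,\rowsp(S^*Y))^2$. Therefore
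\[
\frac{D_{Z^*}(\tA_j,T_j)}{F_{Z^*}(\tA_j)}=\min_X\|T_j-XS^*\tA_j\|_F^2\le\err_\tau(S^*,A)\le\eps(A).
\]

\emph{Running time.} Applying the matrix in the first term of \eqref{eq:err} to $v_1$ gives
\[
\eps(A)\ge\min_{0\le x\le1}\big((1-x)^2+\tau^2x^2\big)\ge\tau^2/2 .
\]
Let $P=\binom nm$ and $\xi=\eta\tau^{2m+2}/(8k5^mP)$. We claim that $Z^*+W$ is feasible whenever $0\prec W\preceq\xi I$. Indeed, $\|T_j\|_F^2\le4k$, so Lemma~\ref{lem:id}(i) and \eqref{eq:range} give
\[
D_W(\tA_j,T_j)\le4k\,F_W(\tA_j)\le4k\,5^m\xi P\le\eta\,\eps(A)\,F_{Z^*}(\tA_j).
\]
Thus the feasible set contains a ball of radius $\xi/3$, and it lies in a ball of radius $2$. The ellipsoid method \cite{GLS} finds a point of it in $O(P^4\log(1/\xi))$ iterations. To compute the coefficients of a constraint, we use Fact~\ref{fact:vol} to replace $(\tA_j,T_j)$ by a pair with at most $2n$ columns. This takes time $n^{O(m)}\mathrm{poly}(d)$.

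\emph{Generalization.} Validity for $A$ is a conjunction of $d+1$ homogeneous linear inequalities in at most $P^2$ variables. By Sauer's lemma, the sets $\{A: Z\text{ is valid for }A\}$ induce at most $(eu(d+1)/P^2)^{P^2}$ subsets on any $u\ge P^2$ inputs. Their VC dimension is therefore $O(P^2\log(2d))$. For a class of VC dimension $V$ and $O(V\delta^{-1}\log(1/\delta))$ samples, with probability $1-\delta/3$ every set that contains all the samples has measure at least $1-\delta/3$ \cite{BEHW}. This completes the proof.
\end{proof}

\section{Sketching Algorithms}\label{sec:sketch}

In this section we turn a trained $Z$ into the two algorithms of Theorem~\ref{thm:main}. By Theorem~\ref{thm:train}, it suffices to fix an input $A$ for which $Z$ is valid, and to achieve failure probability $\delta/3$. Write $\eps'=(1+\eta)\eps(A)$. The target $[A]_k$ appears only in the analysis.

Both algorithms rely on the following lemma.

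\begin{lemma}\label{lem:probe}
Fix $j$, and let $M=\tA_j$ and $T=T_j$. Let $G$ be Gaussian with $\ell\ge m$ columns, and put $Y=MG$. Define
\[
f=\E F(Y),\qquad \theta=\frac m{\ell+1-m},\qquad h=\frac{\tr(M^\top K(Y)M)}{F(Y)},\qquad R=\|T-TG\,S(Y)M\|_F^2 .
\]
Then
\begin{equation}\label{eq:probe}
\E[F(Y)h]=\theta f,\qquad
\E\Big(\sqrt{F(Y)}-\sqrt f\Big)^2\le2\theta f,\qquad
\E\,\frac{F(Y)R}{1+3h}\le\eps'f .
\end{equation}
\end{lemma}
\begin{proof}
By Fact~\ref{fact:vol} and \eqref{eq:range}, $f=(\ell)_mF(M)>0$. So $F(Y)$ is a non-zero polynomial in $G$, and it is positive almost surely. Let $g$ be one more Gaussian column, and put $Y'=M[G,g]$ and $T'=T[G,g]$. By \eqref{eq:add},
\[
F(Y')=F(Y)(1+u),\qquad\text{where}\quad u=\frac{g^\top M^\top K(Y)Mg}{F(Y)},\quad \E_g u=h .
\]
Since $\E F(Y')=(\ell+1)_mF(M)=(1+\theta)f$, the first claim follows.

For the second claim, write $K=K(Y)$. Lemma~\ref{lem:id}(i) gives $\|K^{1/2}Y\|_2^2\le F(Y)$. Hence
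\[
\big\|\nabla_G\sqrt{F(MG)}\big\|_F^2=\frac{\|M^\top KY\|_F^2}{F(Y)}\le\tr(M^\top KM)=F(Y)h .
\]
The Gaussian Poincar\'e inequality states that $\mathrm{Var}\,\phi(G)\le\E\|\nabla\phi(G)\|_F^2$. With $\mu=\E\sqrt{F(Y)}$, it gives $f-\mu^2\le\theta f$. Therefore
\[
\E\big(\sqrt{F(Y)}-\sqrt f\big)^2=2\sqrt f(\sqrt f-\mu)\le2(f-\mu^2)\le2\theta f .
\]

For the third claim, let $\rho=(T-TG\,S(Y)M)g$, so that $\E_g\|\rho\|^2=R$. By Lemma~\ref{lem:id}(i) we have $(I-\Gamma)^2\preceq I-\Gamma$, and so
\[
F(Y')\,\|T'(I-\Gamma(Y'))\|_F^2\le D(Y',T').
\]
The $\ell+1$ columns make exchangeable contributions to the left side. By Lemma~\ref{lem:id}(ii), the last contribution is $F(Y)\|\rho\|^2/(1+u)$. Using Fact~\ref{fact:vol} and \eqref{eq:valid},
\[
\E\,\frac{F(Y)\|\rho\|^2}{1+u}\le\frac{(\ell+1)_{m+1}}{\ell+1}\,D(M,T)=(\ell)_m\,D(M,T)\le\eps'f .
\]
Both $\|\rho\|^2$ and $u$ are positive semidefinite quadratic forms in $g$, so $\E_g[\|\rho\|^2u]\le3Rh$. Cauchy--Schwarz now gives
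\[
R^2\le\E_g\Big[\frac{\|\rho\|^2}{1+u}\Big]\cdot\E_g\big[\|\rho\|^2(1+u)\big]\le\E_g\Big[\frac{\|\rho\|^2}{1+u}\Big]\cdot R\,(1+3h).
\]
Combining the last two displays proves the claim.
\end{proof}

\subsection{Two rounds}

The algorithm draws $r=\lceil4\ln(3/\delta)/\eta\rceil$ independent copies of $Y=\tA_dG$, each with $\ell=m+\lceil12m/\eta^3\rceil$ columns. Each copy has the form $\tau G_0+AG_1$ with $G_0,G_1$ Gaussian, so one product of $A$ with a Gaussian matrix provides all of them. The matrix $\hat S$ is obtained by stacking the $r$ sketches $S(Y)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Consider one copy, and note that $\theta\le\eta^3/12$. By \eqref{eq:probe} and Markov's inequality, the three events
\[
F(Y)\ge(1-\eta)^2f,\qquad F(Y)h\le\eta f,\qquad \frac{F(Y)R}{1+3h}\le(1+\eta)\eps'f
\]
fail with probabilities at most $\eta/6$, $\eta/12$ and $1-\eta/2$. So all three hold with probability at least $\eta/4$, and then $R\le(1+O(\eta))\eps(A)$. With probability at least $1-\delta/3$ this happens for some copy.

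For that copy, $R$ bounds the squared Frobenius distance from $[A]_k$ to a matrix with rows in $\rowsp(S(Y)A)\subseteq\rowsp(\hat SA)$. We conclude by applying \eqref{eq:capture} and rescaling $\eta$ by a constant.
\end{proof}

\subsection{One pass}

In one pass, columns must be compressed before $AG$ is known. Algorithm~\ref{alg:stream} therefore uses the sketch computed from a prefix, and replaces it whenever its estimate of $F$ doubles. Like Frequent Directions, it keeps a buffer and drops one direction when the buffer is full. The dropped direction is one that the current sketch maps to zero.

\begin{algorithm}[h]
\caption{Learned one-pass sketch}\label{alg:stream}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $Z$, $\tau$, and a stream $a_1,\dots,a_d$. Let $\ell=101m$, $r=\Theta(\log(d/\delta))$ and $q=\ell r$.
\STATE $Y_1,\dots,Y_r\leftarrow\tau\cdot(\text{independent Gaussian }n\times\ell\text{ matrices})$; \ $B,Q\leftarrow$ empty matrices
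\STATE\label{line:refresh} $\varphi\leftarrow\mathrm{median}_c\,F(Y_c)$; \ $\hat S\leftarrow$ the stack of $S(Y_1),\dots,S(Y_r)$
\FOR{$j=1,\dots,d$}
\STATE $Y_c\leftarrow Y_c+a_jg_c^\top$ for each $c$, with fresh Gaussian $g_c\in\R^\ell$
\STATE \textbf{if} $\mathrm{median}_c\,F(Y_c)>2\varphi$ \textbf{then} recompute $\varphi$ and $\hat S$ as in line~\ref{line:refresh}
\STATE $B\leftarrow[B,a_j]$; \ $Q\leftarrow\diag(Q,1)$
\IF{$B$ has $q+1$ columns}
\STATE choose a unit vector $x$ with $\hat SBx=0$, and an orthonormal basis $W$ of $x^\perp$
\STATE $B\leftarrow BW$; \ $Q\leftarrow QW$
\ENDIF
\ENDFOR
\STATE \textbf{Return:} $[B]_kQ^\top$, in factored form
\end{algorithmic}
\end{algorithm}

The next lemma shows that a sketch stays accurate on columns that played no part in its construction.

\begin{lemma}\label{lem:ahead}
Let $j\le j'$ satisfy $F(\tA_{j'})\le32F(\tA_j)$. Let $Y=\tA_jG$ have $\ell=101m$ columns, and let $f=\E F(Y)$. With probability at least $0.9$, we have $f/4\le F(Y)\le4f$. With probability at least $1/2$,
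\begin{equation}\label{eq:ahead}
\min_X\|T_{j'}-X\,S(Y)\,\tA_{j'}\|_F^2\le1440\,\eps' .
\end{equation}
\end{lemma}
\begin{proof}
Here $\theta<0.01$. By \eqref{eq:probe}, $|\sqrt{F(Y)}-\sqrt f|>\sqrt f/2$ has probability at most $0.08$. This proves the first claim.

For the second claim, take $X=T_jG$. The squared residual on the columns of $\tA_j$ is the quantity $R$ of Lemma~\ref{lem:probe}. Let $R'$ be the squared residual on $a_{j+1},\dots,a_{j'}$, and let $b_i$ be the target of $a_i$. Apply Lemma~\ref{lem:id}(iii) to each new column, and then Fact~\ref{fact:vol} to the alternating $m$-linear map $\Xi((a_i,b_i),\cdot)$. This gives
\[
\E[F(Y)R']\le(\ell)_m\sum_{i=j+1}^{j'}\sum_{|J|=m}\big\|\Xi\big((a_i,b_i),(\tA_j,T_j)_J\big)\big\|^2 .
\]
The double sum consists of those terms of $D(\tA_{j'},T_{j'})$ that involve exactly one new column. By \eqref{eq:valid} for the prefix $j'$,
\[
\E[F(Y)R']\le(\ell)_m\,\eps'F(\tA_{j'})\le32\,\eps'f .
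\]
By Markov's inequality, the four events
\[
F(Y)\ge\frac f4,\qquad F(Y)h\le\frac f4,\qquad\frac{F(Y)R}{1+3h}\le10\eps'f,\qquad F(Y)R'\le320\eps'f
\]
fail with total probability at most $0.08+0.04+0.1+0.1<1/2$. Together they imply $h\le1$, $R\le160\eps'$ and $R'\le1280\eps'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The stored matrices have $O(q(n+d))$ entries; if $d\le q$ nothing is dropped and the output is exact. The values $F(Y)$ and $\nabla F(Y)$ can be accumulated over the pairs $I,I'$ within the same space. This gives the space and time bounds.

Let $f_j=(\ell)_mF(\tA_j)$, which is non-decreasing in $j$. Let $j^+$ be the largest index with $f_{j^+}\le32f_j$. After $j$ columns, the matrices $Y_c$ are independent copies of $\tA_jG$. By Lemma~\ref{lem:ahead}, a Chernoff bound and a union bound, with probability $1-\delta/3$ the following hold for every $j=0,\dots,d$:
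\begin{enumerate}
\item the median of the values $F(Y_c)$ lies in $[f_j/4,4f_j]$;
\item some $Y_c$ satisfies \eqref{eq:ahead} with $j'=j^+$.
\end{enumerate}
We assume this event from now on.

An \emph{epoch} is a maximal period during which $\hat S$ is not recomputed. The value $\varphi$ more than doubles from one epoch to the next. By property 1 and \eqref{eq:range}, the number of epochs is at most
\[
1+\log_2(16f_d/f_0)=O(m\log(1/\tau)).
\]
If an epoch starts at time $j$ and ends at time $j'$, property 1 gives $f_{j'}\le8\varphi\le32f_j$. Hence $j'\le j^+$.

Each time the algorithm chooses a vector $x$, call $z=Qx$, padded with zeros, a \emph{dropped vector}. By induction, after step $j$ we have $B=A_{[j]}Q$, and the columns of $Q$ together with the dropped vectors form an orthonormal basis of $\R^j$. So \eqref{eq:capture} bounds the final excess loss by
\[
\|[A]_k(I-QQ^\top)\|_F^2=\sum_{z\text{ dropped}}\|[A]_kz\|^2 .
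\]
Consider an epoch that starts at time $j$ and uses the sketch $\hat S$. The vectors dropped during it are orthonormal, are supported on $[j^+]$, and satisfy $\hat SAz=0$. For every matrix $X$, their contribution is therefore
\[
\sum_z\|([A]_k-X\hat SA)z\|^2\le\|T_{j^+}-X\hat S\tA_{j^+}\|_F^2 .
\]
By property 2, some $X$ makes the right side at most $1440\eps'$. Summing over the epochs completes the proof.
\end{proof}

\section{Worst Case Bound}\label{sec:worst}

Mixing learned and random rows protects a linear sketch against unexpected inputs \cite[Theorem 4.1]{IVY}. The same device works here, even though the learned rows change along the stream.

\begin{theorem}
Append the rows of a fixed matrix $S_0$ to every $\hat S$, and increase $q$ accordingly. Then on every input $A$, both algorithms have loss at most $\|A-\SCW(S_0,A)\|_F$. The error guarantees of Theorem~\ref{thm:main} continue to hold.
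\end{theorem}
\begin{proof}
Each algorithm returns the best rank-$k$ approximation with rows in some subspace. It suffices to show that this subspace contains $\rowsp(S_0A)$. For two rounds this is immediate. In one pass, every dropped vector satisfies $S_0Az=0$, and $\colsp(Q)$ is the orthogonal complement of the dropped vectors. The proofs in Section~\ref{sec:sketch} used only that $\hat S$ contains the learned rows.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section we state the limits of Theorem~\ref{thm:main}. The proofs are in the appendix. First, a solution of Algorithm~\ref{alg:train} cannot be efficiently rounded to one small linear sketch.

\begin{theorem}\label{thm:np}
Fix $\ell$, and let $k=1$, $\eps=1/n$ and $\tau=n^{-C}$ for a large constant $C$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner achieves the following for every $(2,\tau,\eps)$-sketchable $\D$: it outputs $S\in\R^{\ell\times n}$ such that $\exc(\SCW(S,A),A)\le1/10$ with probability at least $1/2$ over the training and a new $A\sim\D$.
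\end{theorem}

The second bound covers arbitrary one-pass algorithms. Such an algorithm may have any read-only parameters and random bits, and it produces its output after the last column.

An \emph{LPN sample} for a secret $s\in\{0,1\}^\nu$ is a pair $(a,\langle a,s\rangle+e\bmod2)$, where $a$ is uniform and $e$ is Bernoulli$(1/8)$. The \emph{LPN assumption} states that for every $\alpha<1$, no algorithm running in time $2^{\nu^\alpha}$ distinguishes such samples, for a uniform secret, from uniform pairs with constant advantage. The algorithm of \cite{BKW} takes time $2^{O(\nu/\log\nu)}$.

\begin{theorem}\label{thm:lpn}
Assume LPN and fix $\gamma\in(0,1/2)$. Let $k=1$, $d=n$, $\eps=n^{-8}$ and $\tau=n^{-9}$. Say that a learner \emph{succeeds} on $\D$ if it builds a one-pass algorithm with $n\cdot2^{(\log n)^{\gamma/4}}$ bits of writable memory whose excess loss is at most $n\eps$, with probability at least $1/2$ over the training and a new input.
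\begin{enumerate}
\item[(a)] If training and execution take time $n^{O(m^{1/2-\gamma})}$, then no learner succeeds on all $(m,\tau,\eps)$-sketchable distributions with $m\le\log^2n$.
\item[(b)] If they take polynomial time, then no learner succeeds on all distributions for which some two-row sketch has $\err_\tau\le\eps$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\section{Conclusions}

For every fixed sketch size, we showed that the existence of an accurate linear sketch suffices to train a comparable non-linear sketch in polynomial time. The trained model is too large for the sketch sizes used in experiments, and Theorem~\ref{thm:lpn} indicates that a method polynomial in both $n$ and $m$ needs further assumptions on the data. Three questions remain open. Can the factor $m\log(1/\tau)$ be removed from the one-pass error? Is the correct exponent of $n$ closer to $m$ or to $\sqrt m$? What can be guaranteed relative to the SCW loss itself when there is no spectral gap?

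\begin{thebibliography}{99}\small
\bibitem{ACGSW} A. Aamand, J. Y. Chen, S. Gollapudi, S. Silwal, H. Wu. Learning-augmented frequent directions. \emph{ICLR}, 2025.
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NIPS}, 2011.
\bibitem{BIW} P. Bartlett, P. Indyk, T. Wagner. Generalization bounds for data-driven numerical linear algebra. \emph{COLT}, 2022.
\bibitem{BK} L. Barto, M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. \emph{SODA}, 2022.
\bibitem{BKW} A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J. ACM}, 2003.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem{BWZ} C. Boutsidis, D. Woodruff, P. Zhong. Optimal principal component analysis in distributed and streaming models. \emph{STOC}, 2016.
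\bibitem{BS} M. Bre\v{s}ar, P. \v{S}emrl. On locally linearly dependent operators and derivations. \emph{Trans. AMS}, 1999.
\bibitem{CW} K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. \emph{STOC}, 2009.
\bibitem{Col} A. J. Coleman. Structure of fermion density matrices. \emph{Rev. Mod. Phys.}, 1963.
\bibitem{Dan} A. Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.
\bibitem{DW} M. Derezi\'nski, M. Warmuth. Reverse iterative volume sampling for linear regression. \emph{JMLR}, 2018.
\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2006.
\bibitem{GLPW} M. Ghashami, E. Liberty, J. Phillips, D. Woodruff. Frequent directions: simple and deterministic matrix sketching. \emph{SIAM J. Comput.}, 2016.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
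\bibitem{GRT} V. Guruswami, X. Ren, S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.
\bibitem{IVY} P. Indyk, A. Vakilian, Y. Yuan. Learning-based low-rank approximations. \emph{NeurIPS}, 2019.
\bibitem{IWW} P. Indyk, T. Wagner, D. Woodruff. Few-shot data-driven algorithms for low rank approximation. \emph{NeurIPS}, 2021.
\bibitem{KV} M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{J. ACM}, 1994.
\bibitem{LLLVW} Y. Li, H. Lin, S. Liu, A. Vakilian, D. Woodruff. Learning the positions in CountSketch. \emph{ICLR}, 2023.
\bibitem{Lib} E. Liberty. Simple and deterministic matrix sketching. \emph{KDD}, 2013.
\bibitem{SO} S. Sakaue, T. Oki. Improved generalization bound and learning of sparsity patterns for data-driven low-rank approximation. \emph{AISTATS}, 2023.
\bibitem{Sar} T. Sarl\'os. Improved approximation algorithms for large matrices via random projections. \emph{FOCS}, 2006.
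\bibitem{TJJ} N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. \emph{ICML}, 2021.
\bibitem{Woo} D. Woodruff. Low rank approximation lower bounds in row-update streams. \emph{NIPS}, 2014.
\end{thebibliography}

\appendix

\section{The Case of Linear Sketches}

We reduce from 3SAT. Fix a formula, and consider the $N$ partial assignments $(I,a)$ with $|I|\le3\ell$ and $a\in\{0,1\}^I$. For an $N\times N$ matrix $X$, let $\mu(I,a)$ denote its diagonal entries, and let $\mu_0(X)$ be the one with $I=\emptyset$. Let $\mathcal L$ be the linear space of matrices such that:
\begin{itemize}
\item for each $I$, the principal submatrix indexed by the pairs $(I,a)$ is diagonal;
\item for $|I|<3\ell$ and $i\notin I$, $\mu(I,a)$ is the sum of $\mu$ over the two extensions of $a$ to $I\cup\{i\}$;
\item $\mu(I,a)=0$ whenever $a$ falsifies a clause.
\end{itemize}
If $z\in\{0,1\}^N$ indicates the restrictions of a satisfying assignment, then $zz^\top\in\mathcal L$ and $\mu_0(zz^\top)=1$.

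We need two lemmas. The first is in the spirit of \cite{BK,GRT}. The second is a quantitative form of a known fact about locally linearly dependent operators \cite{BS}. We write $\sigma_i(X)$ for the $i$-th singular value of $X$.

\begin{lemma}\label{lem:split}
If the formula is unsatisfiable, then $\sigma_{\ell+1}(X)\ge8^{-\ell}|\mu_0(X)|$ for all $X\in\mathcal L$.
\end{lemma}
\begin{proof}
Assume $\mu_0(X)=1$, and call $|\mu(I,a)|$ the weight of $a$. We show by induction on $j\le\ell$ that some $I$ with $|I|\le3j$ has $j+1$ assignments of weight at least $w=8^{-j}$. For $j=\ell$, the corresponding diagonal submatrix proves the lemma.

Given such an $I$ with $j<\ell$, pick one of these assignments, $a$. Extend it to a full assignment $x$ by choosing each $x_i$, $i\notin I$, so that $(a,x_i)$ has weight at least $w/2$. Let $I'$ be $I$ together with the variables of a clause that $x$ falsifies. Each of the $j+1$ assignments has an extension to $I'$ of weight at least $w/8$. The extension of $a$ differs from $x$ at some $i\in I'\setminus I$, because $x|_{I'}$ has weight zero. But $(a,x_i)$ also has an extension to $I'$ of weight at least $w/8$. This gives $j+2$ assignments.
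\end{proof}

\begin{lemma}\label{lem:local}
Let $\mathcal W$ be a space of pairs $(X,y)\in\R^{N\times N}\times\R^N$ of dimension at most $\ell$. Let $t$ be uniform in $\{1,\dots,N^2\}^N$. With probability at least $1-3\ell/N$, all $(X,y)\in\mathcal W$ satisfy
\[
\sigma_{\ell+1}(X)\le2\ell\sqrt N\,\|Xt-y\| .
\]
\end{lemma}
\begin{proof}
Choose a maximal list of pairs in $\mathcal W$ for which $\omega(t)=\bigwedge_u(X_ut-y_u)$ is a non-zero polynomial. Its degree is at most $\ell$. By maximality, $(Xt-y)\wedge\omega(t)$ vanishes identically for every $(X,y)\in\mathcal W$. Differentiating in $t_i$ gives
\[
\|Xe_i\wedge\omega(t)\|\le\|Xt-y\|\cdot\|\partial_i\omega(t)\| .
\]
Suppose that $\omega(t)\ne0$ and $\|\partial_i\omega(t)\|\le2\ell\|\omega(t)\|$ for all $i$. Then every column of $X$ is within $2\ell\|Xt-y\|$ of the span of the vectors $X_ut-y_u$. This span has dimension at most $\ell$, which gives the conclusion.

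It remains to bound the probability that these conditions fail. By the Schwartz--Zippel lemma, $\Pr[\omega(t)=0]\le\ell/N^2$. A scalar univariate polynomial $p$ of degree at most $\ell$ has $|p'|>2\ell|p|$ only at distance less than $1/2$ from a root, hence on at most $\ell$ integers. For a vector-valued polynomial, the inner product with a Gaussian vector preserves such an inequality with probability at least $1/2$. So it holds on at most $2\ell$ integers. A union bound over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $d=N+1$ and $\Lambda=\diag(1,\frac12,\dots,\frac12)$. Let $\beta=8^{-\ell}/(20\ell N)$, and let $\zeta$ be a sufficiently small inverse polynomial in $N$. Draw $t$ as in Lemma~\ref{lem:local}, and a uniformly random signed permutation matrix $O$.

The first $d$ rows of $A$ are $O\Lambda$. The other $N^2+N$ rows are defined by linearity. Their combination with coefficients $(X',y)$ is
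\[
\zeta\cdot\big(\beta\mu_0(X),\ Xt-y\big),
\]
where $X$ is the orthogonal projection of $X'$ onto $\mathcal L$. For small enough $\zeta$ we have $\|A^\top A-\Lambda^2\|_2\le1/n$. Thus $1\le\|A\|_2\le2$, the gap is $3/4-o(1)$, and $v_1$ is within $O(1/n)$ of $e_1$.

Suppose the formula is satisfiable. Consider the sketch whose rows are the normalizations of $(zz^\top,0)$ and $(0,z)$. The combination $(zz^\top,\langle z,t\rangle z)$ of its rows produces $\zeta\beta e_1$. So $e_1$ is recovered with polynomially bounded coefficients, and the distribution is $(2,n^{-C},1/n)$-sketchable.

Suppose the formula is unsatisfiable, and fix any $S$ with $\ell$ rows. Then $\rowsp(SA)\subseteq(U+V)\Lambda$, where $U$ comes from the first block of rows and $V$ from the second. Both have dimension at most $\ell$. By Lemmas~\ref{lem:split} and~\ref{lem:local}, with probability $1-o(1)$ every $x\in V$ has $|x_1|\le\|x\|/10$. In that case $\dist(e_1,V)\ge0.99$.

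The space $U$ is independent of $V$, and its projector satisfies $\E\,\Pi_U\preceq(\ell/d)I$. By Markov's inequality, with probability $1-o(1)$ this projector has norm $o(1)$ on the span of $V$ and $e_1$. Hence
\[
\dist(e_1,\rowsp(SA))\ge\tfrac12\dist(e_1,U+V)\ge0.49 .
\]
By Lemma~\ref{lem:compare}, the excess loss then exceeds $0.15$. Running the learner and testing its output on a new sample therefore decides satisfiability with constant advantage.
\end{proof}

\section{The Case of Arbitrary One-Pass Algorithms}

As in \cite{KV}, we plant a decryption key in the object to be learned. As in \cite{Dan}, we replace a parity by a low-degree polynomial that agrees with it on typical inputs.

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
Let $\beta=\gamma/4$, $b=\lceil\nu^\beta\rceil$, $c=2^b$ and $n=2^{\lceil\nu^{1/2+3\beta}\rceil}$. With probability $1-o(1)$, the weight of the secret $s$ is within $2\sqrt{\nu b}$ of $\nu/2$. Fix such a secret.

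\emph{Linear decryption.} To encrypt an index $i\in[c]$, add each of its $b$ bits to the labels of $2b+1$ fresh LPN samples. Decryption subtracts the parities $\langle a,s\rangle\bmod2$ and takes majorities. Call a ciphertext \emph{good} if it decrypts correctly and all its integer inner products $\langle a,s\rangle$ are within $2\sqrt{\nu b}$ of $\nu/4$. By Hoeffding's inequality, a ciphertext is good with probability $1-e^{-\Omega(b)}$.

On that range of integers, parity agrees with an interpolating polynomial of degree $O(\sqrt{\nu b})$. The indicator that a ciphertext decrypts to a given index is a multilinear function of $O(b^2)$ parities. Substituting the interpolating polynomial gives a polynomial in $s$ of degree $\Delta=O(b^2\sqrt{\nu b})$.

Let $\psi(s)$ be the vector of monomials of degree at most $\Delta$. Let $U$ be the matrix whose $c$ columns are the coefficient vectors of these polynomials, one for each index. The matrix $U$ is computed from the ciphertext alone. Its dimensions and entries are bounded by $\nu^{O(\Delta)}=n^{o(1)}$. For a good encryption of $i$,
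\[
\psi(s)^\top U=e_i^\top .
\]

\emph{The distribution.} Draw $i\in[c]$ and $H\in\{\pm1\}^{c\times(n-1)}$ uniformly, and let $h_i$ be row $i$ of $H$. Encrypt $i$ independently $r$ times, obtaining $U_1,\dots,U_r$. Let
\[
A=\begin{pmatrix}
n^{-3}H&e_i\\ n^{-4}U_1H&0\\ \vdots&\vdots\\ n^{-4}U_rH&0\\ 0&n^{-4}
\end{pmatrix},
\]
padded with zero rows to size $n\times n$. We take $r=\nu$ for part (a) and $r=1$ for part (b).

Row $i$ of $A$ is $w=(n^{-3}h_i,1)$. The other rows have total squared norm $n^{-5+o(1)}$, so $A^\top A$ is within $n^{-5+o(1)}$ of $w^\top w$. Consequently, $v_1$ is within $n^{-5+o(1)}$ of the direction of $w$, and row $i$ of $[A]_1$ is within $n^{-5+o(1)}$ of $w$. Also $1\le\|A\|_2\le2$.

Let $S^*$ have one row $\psi(s)/\|\psi(s)\|$ on each of the $r$ middle blocks, and one row that selects the last displayed row of $A$. If some ciphertext is good, then $w$ is a combination of the rows of $S^*A$ with coefficients of norm $O(n^4)$. In that case
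\[
\err_\tau(S^*,A)\le n^{-10+o(1)}\le\eps .
\]
For $r=1$ this gives the hypothesis of part (b). For $r=\nu$, some ciphertext is good except with probability $2^{-\nu}$. Conditioning on this event gives an $(m,\tau,\eps)$-sketchable distribution with $m=\nu+1\le\log^2n$. The allowed running time is $2^{O(\nu^{1-\beta})}$, so the conditioning changes the outcome of the whole experiment with probability $o(1)$.

\emph{The distinguisher.} Use the given pairs to generate training matrices and one test matrix. Run the learner and the resulting algorithm, and reject if they exceed their time or space bounds. Accept if the first $n-1$ entries in row $i$ of the output have signs $h_i$. This takes time $2^{O(\nu^{1-\beta})}$.

Suppose the pairs are LPN samples. A rank-one output $xy^\top$ with $\|y\|=1$ has excess loss
\[
\big(\lambda_1^2-\|Ay\|^2\big)+\|Ay-x\|^2 .
\]
Since $\lambda_1^2-\lambda_2^2\ge1/2$, excess loss at most $n\eps=n^{-7}$ puts the output within $O(n^{-3.5})$ of $[A]_1$. This determines the signs of $n^{-3}h_i$. So a successful learner makes the test accept with probability at least $1/2-o(1)$.

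Suppose the pairs are uniform. Then the ciphertexts, and hence the first $n-1$ columns of the test matrix, are independent of $i$. Fix all the randomness except $H$ and $i$. The memory state before the last column determines a guess for each of the $c$ rows of $H$, one for each possible last column. A fixed list of guesses is correct in at least $c/4$ rows with probability at most $2^{c-c(n-1)/4}$.

The memory has $o(cn)$ bits, because $(\log n)^\beta=o(b)$. By a union bound over memory states, with probability $1-o(1)$ fewer than $c/4$ guesses are correct. So the test accepts with probability at most $1/4+o(1)$, which contradicts the LPN assumption.
\end{proof}

\end{document}
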